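# A SHORT COMPLEXITY PROOF FOR THE MULTIPLE-CUT ANALYTIC CENTER CUTTING PLANE METHOD IN SEMIDEFINITE FEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a convex set of symmetric $m\times m$ matrices that lies between $0$ and $I$ in the semidefinite order and contains a Frobenius ball of radius $\epsilon$. Suppose that an oracle answers each query outside $\Gamma$ with at most $p_{\max}$ cuts through the query point. Toh, Zhao, and Sun bounded the complexity of an analytic center cutting plane method for this problem, assuming $p_{\max}\le m$ and an eigenvalue condition on the cuts. We give a short proof of their theorem that needs neither of these two assumptions. With $\kappa=12p_{\max}/\epsilon^2$, the method finds a point of $\Gamma$ after at most $m^3\kappa\ln\kappa$ cuts and, for fixed centering tolerances, $O(m^3\kappa\ln\kappa\,\ln(2p_{\max}))$ recentering Newton steps. The proof rests on two growth inequalities for the logarithmic barrier, one linear and one quadratic.

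**Key words.** analytic center, cutting plane methods, multiple cuts, semidefinite feasibility, strong convexity

**AMS subject classifications.** 65K05, 90C22, 90C25

## 1. Introduction.

Write $\mathcal S^m$ for the space of real symmetric matrices of order $m$. We seek a point of a convex set $\Gamma\subset\mathcal S^m$ that is accessible only through an oracle. Given $\hat Y$, the oracle reports that $\hat Y\in\Gamma$, or else it supplies between $1$ and $p_{\max}$ inequalities $A_i\bullet Y\le A_i\bullet\hat Y$ that hold throughout $\Gamma$. These are called cuts, and they are normalized so that $\|A_i\|_F=1$. As in earlier work, $\Gamma$ is assumed to lie between $0$ and $I$ and to contain a ball of radius $\epsilon$.

The analytic center cutting plane method keeps all the cuts it has received and queries an approximate minimizer of their logarithmic barrier. For problems in $\mathbb R^m$, Goffin, Luo, and Ye [4] analyzed the single-cut method, building on Nesterov [9]. Ye [16] and Goffin and Vial [5] allowed multiple cuts and obtained bounds quadratic in $p_{\max}$, while Luo [8] studied weighted centers with shallow cuts. Sun, Toh, and Zhao [13] treated the semidefinite problem with single cuts. Deep, semidefinite, and conic cuts are considered in [3], [12], and [2], respectively. Volumetric methods that discard cuts have much better oracle bounds [15, 11], but they are different algorithms and are not our subject.

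Toh, Zhao, and Sun [14, Theorem 4.8] proved that their multiple-cut method stops after

$$O^*(m^3\tau p_{\max}/\epsilon^2)\ \text{ cuts}\qquad\text{and}\qquad O^*(m^3\tau p_{\max}\ln p_{\max}/\epsilon^2)\ \text{ Newton steps}.$$

Here $O^*$ suppresses a factor of order $\ln(\tau p_{\max}/\epsilon^2)$, which is visible in [14, Lemma 4.7], and $\ln p_{\max}$ is to be read as $\ln(2p_{\max})$ to cover single cuts. They make two additional assumptions. The first is $p_{\max}\le m$. The second concerns the Gram matrix of the cuts from each oracle call, formed with the inverse Hessian at the analytic center: its largest eigenvalue must be at most $\tau$ times its mean eigenvalue. Thus $\tau\ge1$, and for arbitrary cuts only $\tau=p_{\max}$ is guaranteed.

We prove these bounds for the same algorithm, with $\tau$ replaced by $1$ and without the two additional assumptions (Theorem 4.4). To our knowledge, a bound on the number of cuts that is linear in $p_{\max}$, up to the logarithm, was not previously known for this algorithm with unrestricted cuts.

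The proof is shorter for two reasons. First, the cost of recentering is estimated by comparing the new slacks at the restart point directly with those at any other point. This dispenses with the primal variables, the primal-dual potential, and the matrix perturbation estimates of [14, section 3]. Second, the Hessian of the barrier dominates a constant matrix $D_k$ on the whole working set. A bound of this form appears in [14, Lemma 4.4], but it is applied there only at the center. Used on the whole set, it says that the barrier is strongly convex, and the increase of the potential then follows in a few lines. This replaces the extremal product inequality of [16, 14] and makes the eigenvalue condition unnecessary.

Several ingredients are due to others. The restart point comes from [5]. The plan of trapping the minimal potential between two bounds, and the use of $\det D_k$, come from [9, 4]. Combining a quadratic lower bound for logarithmic losses with a telescoping determinant is familiar from online learning [6], as is bounding a ratio of quadratic forms by a ratio of determinants [1]. The only results that we use without proof are textbook properties of self-concordant functions, stated in Lemma 2.1(i)–(iii).

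Our notation is as follows. We put $A\bullet Y=\mathrm{Tr}(AY)$, $\|A\|_F=(A\bullet A)^{1/2}$, and $\bar m=m(m+1)/2$. A fixed linear isometry $\mathbf{svec}$ maps $\mathcal S^m$ onto $\mathbb R^{\bar m}$. The images of $Y,W,A_i$ are denoted by $y,w,a_i$, and gradients and Hessians are taken in these coordinates. For $H\succ0$, let $\|w\|_H=(w^THw)^{1/2}$. We will repeatedly use the tangent inequality

$$\ln z\ \le\ \ln\beta-1+z/\beta\qquad(z,\beta>0).\tag{1.1}$$

The standing assumptions are these.

- **A1.** $\Gamma$ is convex.
- **A2.** $\Gamma$ is contained in $\Omega_0:=\{Y\in\mathcal S^m: 0\preceq Y\preceq I\}$.
- **A3.** For some $Y^c$ and $\epsilon>0$, every $Y\in\mathcal S^m$ with $\|Y-Y^c\|_F\le\epsilon$ belongs to $\Gamma$.

Section 2 recalls the algorithm and the facts needed about Newton's method. Section 3 bounds the cost of one recentering. Section 4 bounds the number of cuts and proves the main theorem.

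## 2. The multiple-cut algorithm and its potential function.

After $k$ unsuccessful oracle calls there are $n_k$ cuts $A_i\bullet Y\le c_i$, with slacks $s_i(Y)=c_i-A_i\bullet Y$. The working set is

$$\Omega_k=\{Y\in\Omega_0: s_i(Y)\ge0,\ i=1,\dots,n_k\}\supset\Gamma,$$

and the potential function on its interior is

$$\phi_k(Y)=-\sum_{i=1}^{n_k}\ln s_i(Y)-\ln\det Y-\ln\det(I-Y).$$

Since $\Omega_k$ is bounded and $Y^c$ is an interior point, $\phi_k$ attains its minimum value $\phi_k^*$. Its Hessian is given by

$$w^T\nabla^2\phi_k(Y)w=\sum_{i=1}^{n_k}\frac{(a_i^Tw)^2}{s_i(Y)^2}+\|Y^{-1/2}WY^{-1/2}\|_F^2+\|(I-Y)^{-1/2}W(I-Y)^{-1/2}\|_F^2.\tag{2.1}$$

The Newton direction and the Newton decrement at $Y$ are, respectively,

$$-[\nabla^2\phi_k(Y)]^{-1}\nabla\phi_k(Y)\qquad\text{and}\qquad\delta_k(Y)=\|\nabla\phi_k(Y)\|_{[\nabla^2\phi_k(Y)]^{-1}}.$$

A *full* step adds the Newton direction to $y$. A *damped* step adds $1/(1+\delta_k(Y))$ times that direction.

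LEMMA 2.1. *Let $Y\in\operatorname{int}\Omega_k$, $W\in\mathcal S^m$, $\delta=\delta_k(Y)$, and $t=\|w\|_{\nabla^2\phi_k(Y)}$.*

(i) *If $Y+W\in\operatorname{int}\Omega_k$, then $\phi_k(Y+W)\ge\phi_k(Y)-\delta t+t-\ln(1+t)$.*

(ii) *If $t<1$, then $Y+W\in\operatorname{int}\Omega_k$ and $\phi_k(Y+W)\le\phi_k(Y)+\delta t-t-\ln(1-t)$.*

(iii) *A damped step from $Y$ stays in $\operatorname{int}\Omega_k$ and lowers $\phi_k$ by at least $\delta-\ln(1+\delta)$.*

(iv) *If $\delta<1$, a full step from $Y$ leads to a point $Y_+\in\operatorname{int}\Omega_k$ with $\delta_k(Y_+)\le\delta^2$.*

*Proof.* We have $\phi_k=-\ln\det S$ for the affine block diagonal map $S(Y)=\mathrm{diag}(s_1(Y),\dots,s_{n_k}(Y),Y,I-Y)$, so $\phi_k$ is self-concordant. Parts (i)–(iii) hold for every such function with positive definite Hessian. They are Theorems 4.1.5, 4.1.7, 4.1.8, and 4.1.12 of [10], combined with $|\nabla\phi_k(Y)^Tw|\le\delta t$.

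Part (iv) is also known (see [7, 13]), and we include the argument. The point $Y_+$ is interior by (ii). For a direction $G\in\mathcal S^m$, put

$$\hat G=S(Y)^{-1/2}[S(Y+G)-S(Y)]S(Y)^{-1/2},$$

so that $\phi_k(Y+G)=\phi_k(Y)-\ln\det(I+\hat G)$ whenever $Y+G$ is interior. The Newton direction $N$ satisfies $\|\hat N\|_F=\delta$ and $(I-\hat N)\bullet\hat G=0$ for all $G$. The first two derivatives of $\phi_k$ at $Y_+=Y+N$ along $G$ are $-\mathrm{Tr}\,R$ and $\|R\|_F^2$, where $R=(I+\hat N)^{-1/2}\hat G(I+\hat N)^{-1/2}$. Since $(I-\hat N^2)\bullet R=(I-\hat N)\bullet\hat G=0$, we get

$$|\mathrm{Tr}\,R|=|\hat N^2\bullet R|\le\delta^2\|R\|_F$$

for every $G$. This means that $\delta_k(Y_+)\le\delta^2$. □

We can now state the method of [14].

**The multiple-cut algorithm.**

*Step 0.* Fix tolerances $0<\eta<1-\sqrt3/2$ and $\eta<\bar\delta<1$. Put $k=0$, $n_0=0$, and $Y_0=I/2$.

*Step 1.* Query the oracle at $Y_k$, and stop if $Y_k\in\Gamma$. Otherwise append the $p_k$ returned cuts to form $\Omega_{k+1}$. Thus $n_{k+1}=n_k+p_k$, and $c_i=A_i\bullet Y_k$ for $n_k<i\le n_{k+1}$. Put $\mathcal B_k=(a_{n_k+1},\dots,a_{n_{k+1}})$ and $H_k=\nabla^2\phi_k(Y_k)$.

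*Step 2.* Choose positive vectors $\omega,\xi\in\mathbb R^{p_k}$ with

$$\xi=\mathcal B_k^TH_k^{-1}\mathcal B_k\,\omega,\qquad\frac1{4p_k}\le\omega_j\xi_j\le\frac3{4p_k}\quad(j=1,\dots,p_k).\tag{2.2}$$

Define the restart point $\tilde Y$ by $\tilde y=y_k-H_k^{-1}\mathcal B_k\omega$.

*Step 3.* Starting from $Y=\tilde Y$, apply Newton's method to $\phi_{k+1}$ until $\delta_{k+1}(Y)<\eta$. Take a damped step when $\delta_{k+1}(Y)\ge\bar\delta$ and a full step otherwise. Call the final point $Y_{k+1}$, increase $k$ by one, and return to Step 1.

*Remark.* Step 2 can always be carried out. Since $\mathcal B_k^T(y_k-y^c)>0$, we have $\mathcal B_k\omega\ne0$ for every nonzero $\omega\ge0$. Hence $p_k\|\mathcal B_k\omega\|^2_{H_k^{-1}}-\sum_j\ln\omega_j$ attains a minimum over $\omega>0$, and there $\omega_j\xi_j=1/(2p_k)$. As in [14], the Newton steps that we count are those of Step 3. The work on this auxiliary problem in $p_k$ variables is not included.

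Because $\nabla\phi_0(I/2)=0$, every query point satisfies $\delta_k(Y_k)<\eta<1/6$. Also, for $Y\in\operatorname{int}\Omega_{k+1}$,

$$\phi_{k+1}(Y)=\phi_k(Y)-\sum_{j=1}^{p_k}\ln\sigma_j,\qquad\text{where }\ \sigma=\mathcal B_k^T(y_k-y)>0\tag{2.3}$$

is the vector of new slacks. In each of the next two sections we bound the sum in (2.3) by means of (1.1), and cancel the result against the growth of $\phi_k$.

## 3. Recovery of an approximate center.

The first growth inequality is linear in the local norm at the query point.

LEMMA 3.1. *For every $Y\in\operatorname{int}\Omega_k$,*

$$\phi_k(Y)\ \ge\ \phi_k(Y_k)+\tfrac12\|y_k-y\|_{H_k}-\tfrac12.$$

*In particular, $\phi_k(Y_k)\le\phi_k^*+\frac12$.*

*Proof.* Let $t=\|y_k-y\|_{H_k}$. Lemma 2.1(i) gives $\phi_k(Y)-\phi_k(Y_k)\ge\frac56t-\ln(1+t)$. By (1.1) with $\beta=3$, we have $\ln(1+t)\le\frac t3+\ln3-\frac23\le\frac t3+\frac12$. □

This is enough to show that the restart point is nearly optimal for the new potential.

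LEMMA 3.2. *The point $\tilde Y$ lies in $\operatorname{int}\Omega_{k+1}$, and*

$$\phi_{k+1}(\tilde Y)-\phi_{k+1}^*\ \le\ p_k\ln(8p_k)+1.$$

*Proof.* Write $p=p_k$ and $v=y_k-\tilde y=H_k^{-1}\mathcal B_k\omega$. By (2.2), $\|v\|_{H_k}^2=\omega^T\xi\le3/4$. Lemma 2.1(ii) therefore shows that $\tilde Y\in\operatorname{int}\Omega_k$ and that

$$\phi_k(\tilde Y)-\phi_k(Y_k)\ \le\ -\tfrac56\cdot\tfrac{\sqrt3}2-\ln\big(1-\tfrac{\sqrt3}2\big)\ <\ \tfrac32.\tag{3.1}$$

The new slacks at $\tilde Y$ are $\mathcal B_k^Tv=\xi>0$, so $\tilde Y\in\operatorname{int}\Omega_{k+1}$.

Now take any $Y\in\operatorname{int}\Omega_{k+1}$. Let $\sigma$ be its vector of new slacks, and let $t=\|y_k-y\|_{H_k}$. The Cauchy–Schwarz inequality gives $\omega^T\sigma=v^TH_k(y_k-y)\le t$. Using $1/\xi_j\le4p\,\omega_j$ and then (1.1) with $\beta=8p$, we obtain

$$\sum_{j=1}^p\ln\frac{\sigma_j}{\xi_j}\ \le\ \sum_{j=1}^p\ln(4p\,\omega_j\sigma_j)\ \le\ p\ln(8p)-p+\frac t2.$$

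By (3.1) and Lemma 3.1, $\phi_k(\tilde Y)-\phi_k(Y)\le2-t/2$. Adding the two estimates and using (2.3) gives

$$\phi_{k+1}(\tilde Y)-\phi_{k+1}(Y)\ \le\ p\ln(8p)-p+2\ \le\ p\ln(8p)+1.\qquad\square$$

THEOREM 3.3. *Under A1–A3, Step 3 of iteration $k$ ends after at most*

$$\frac{p_k\ln(8p_k)+1}{\bar\delta-\ln(1+\bar\delta)}+\Big\lceil\log_2\frac{\ln\eta}{\ln\bar\delta}\Big\rceil\ =\ O\big(p_k\ln(2p_k)\big)$$

*Newton steps. The implied constant depends only on $\eta$ and $\bar\delta$.*

*Proof.* Until the decrement first falls below $\bar\delta$, every step is damped and lowers $\phi_{k+1}$ by at least $\bar\delta-\ln(1+\bar\delta)$, by Lemma 2.1(iii). By Lemma 3.2, the first term bounds the number of these steps. By Lemma 2.1(iv), all subsequent steps are full, and after $j$ of them the decrement is below $\bar\delta^{\,2^j}$. This gives the second term. □

## 4. Growth of the potential and complexity.

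We now bound $\phi_k^*$ from below and from above, and show that the two bounds are compatible only for a limited number of cuts. Define the $\bar m\times\bar m$ matrices

$$D_k=I+\frac1m\sum_{i=1}^{n_k}a_ia_i^T.$$

The second growth inequality is quadratic in the norm defined by $D_k$.

LEMMA 4.1. *For every $Y\in\operatorname{int}\Omega_k$,*

$$\phi_k(Y)\ \ge\ \phi_k^*+\tfrac14\|y_k-y\|_{D_k}^2-\tfrac12.$$

*Proof.* Each slack has the form $s_i(Y)=A_i\bullet(Y_l-Y)$ for an earlier query point $Y_l$. Since $-I\preceq Y_l-Y\preceq I$, we have $s_i(Y)\le\|Y_l-Y\|_F\le\sqrt m$. Moreover, the eigenvalues of $Y$ lie in $(0,1)$, so passing to an eigenbasis shows that $\|Y^{-1/2}WY^{-1/2}\|_F\ge\|W\|_F$. Hence (2.1) gives $\nabla^2\phi_k\succeq D_k$ throughout $\operatorname{int}\Omega_k$.

The function $\phi_k(Y)-\frac12\|y\|_{D_k}^2$ is therefore convex. Its midpoint inequality reads

$$\phi_k(Y)+\phi_k(Y_k)\ \ge\ 2\phi_k\Big(\frac{Y+Y_k}2\Big)+\tfrac14\|y_k-y\|_{D_k}^2.$$

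The value at the midpoint is at least $\phi_k^*$, and $\phi_k(Y_k)\le\phi_k^*+\frac12$ by Lemma 3.1. □

The next lemma says that the minimal potential rises sharply in any iteration in which $\det D_k$ changes little.

LEMMA 4.2. *Define $\rho_k$ by $\det D_{k+1}=(1+\rho_k)\det D_k$. Then $\rho_k>0$ and*

$$\phi_{k+1}^*\ \ge\ \phi_k^*-\frac{p_k}2\ln(2m\rho_k).$$

*Proof.* The difference $D_{k+1}-D_k=\mathcal B_k\mathcal B_k^T/m$ is positive semidefinite and nonzero. So the eigenvalues of $D_k^{-1/2}D_{k+1}D_k^{-1/2}$ are all at least $1$, and one of them exceeds $1$. Their product is $1+\rho_k$. It follows that $\rho_k>0$ and that no eigenvalue exceeds $1+\rho_k$. In other words,

$$\mathcal B_k\mathcal B_k^T\ \preceq\ m\rho_kD_k.$$

For $Y\in\operatorname{int}\Omega_{k+1}$, the new slacks thus satisfy $\sum_j\sigma_j^2\le m\rho_k\|y_k-y\|_{D_k}^2$. Applying (1.1) with $z=\sigma_j^2$ and $\beta=2m\rho_k$, we obtain

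$$\sum_{j=1}^{p_k}\ln\sigma_j\ \le\ \frac{p_k}2\ln(2m\rho_k)-\frac{p_k}2+\tfrac14\|y_k-y\|_{D_k}^2.$$

Subtract this from the inequality of Lemma 4.1. The quadratic terms cancel, and by (2.3) and $p_k\ge1$ we are left with $\phi_{k+1}(Y)\ge\phi_k^*-\frac{p_k}2\ln(2m\rho_k)$. □

The upper bound is the usual one [4, 14].

LEMMA 4.3. *We have $\epsilon\le1/2$ and $\phi_k^*\le(n_k+2m)\ln(1/\epsilon)$.*

*Proof.* For every unit vector $u$, the matrices $Y^c\pm\epsilon uu^T$ belong to $\Gamma\subset\Omega_0$. Hence the eigenvalues of $Y^c$ lie in $[\epsilon,1-\epsilon]$. Similarly, $Y^c+\epsilon A_i\in\Gamma\subset\Omega_k$ gives $s_i(Y^c)\ge\epsilon$. Now evaluate $\phi_k$ at $Y^c$. □

It remains to sum the increments.

THEOREM 4.4. *Assume A1–A3, and let $\kappa=12p_{\max}/\epsilon^2$. The algorithm stops at a point of $\Gamma$. The total number of cuts is at most*

$$m\bar m\,\kappa\ln\kappa\ =\ O^*(m^3p_{\max}/\epsilon^2),$$

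*and the total number of Newton steps in Step 3 is*

$$O\big(m\bar m\,\kappa\ln\kappa\,\ln(2p_{\max})\big)\ =\ O^*\big(m^3p_{\max}\ln(2p_{\max})/\epsilon^2\big).$$

*Here $O^*$ suppresses only the factor $\ln\kappa$, and the implied constants depend only on $\eta$ and $\bar\delta$.*

*Proof.* Consider any working set $\Omega_k$ that the algorithm constructs. Put $r=6m/\epsilon^2\ge1$. For $l<k$, Bernoulli's inequality gives $r\rho_l\le(1+\rho_l)^r$, that is,

$$2m\rho_l\ \le\ \frac{\epsilon^2}3\Big(\frac{\det D_{l+1}}{\det D_l}\Big)^r.$$

Insert this into Lemma 4.2. Since $\ln3\ge1$, $p_lr\le m\kappa/2$, and $\det D_{l+1}\ge\det D_l$, we get

$$2(\phi_{l+1}^*-\phi_l^*)\ \ge\ p_l\Big(2\ln\frac1\epsilon+1\Big)-\frac{m\kappa}2\ln\frac{\det D_{l+1}}{\det D_l}.$$

Sum over $l=0,\dots,k-1$, noting that $\phi_0^*\ge0$ and $D_0=I$. Comparison with Lemma 4.3 yields

$$n_k\ \le\ 4m\ln\frac1\epsilon+\frac{m\kappa}2\ln\det D_k.\tag{4.1}$$

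Next apply (1.1) with $\beta=\kappa$ to each eigenvalue of $D_k$. Since $\mathrm{Tr}\,D_k=\bar m+n_k/m$, this gives

$$\ln\det D_k\ \le\ \bar m(\ln\kappa-1)+\frac{\bar m+n_k/m}{\kappa}.$$

Substituting into (4.1) and solving for $n_k$, we find

$$n_k\ \le\ m\bar m\,\kappa\ln\kappa+8m\ln\frac1\epsilon-m\bar m(\kappa-1)\ \le\ m\bar m\,\kappa\ln\kappa,$$

where the last step uses $8\ln(1/\epsilon)\le4/\epsilon^2\le\kappa/3\le\kappa-1$.

Every unsuccessful oracle call adds at least one cut, and every recentering is finite by Theorem 3.3. So the algorithm stops, which it does only at a point of $\Gamma$. By Theorem 3.3 again, the total number of Newton steps is $O(\sum_lp_l\ln(2p_l))$, and this sum is at most $\ln(2p_{\max})$ times the number of cuts. □

Since $\tau\ge1$, Theorem 4.4 contains Theorem 4.8 of [14].

The same proofs apply to a convex set in $[0,1]^m$ that contains a Euclidean ball of radius $\epsilon$. One takes all matrices to be diagonal, replaces the dimension $\bar m$ by $m$, and uses coordinate vectors for $u$ in Lemma 4.3. The method then needs at most $m^2\kappa\ln\kappa=O^*(m^2p_{\max}/\epsilon^2)$ cuts, again with no condition on their quality.
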